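\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dk}{d_{\mathrm{Kol}}}
\allowdisplaybreaks

\title{Sharp Normal Approximation and Confidence Intervals\\ for Data Shapley}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
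The Data Shapley value of a training point changes when the rest of the training set is redrawn. Wu, Liu, Li, Jia and Chang (2024) stated a central limit theorem for a Monte Carlo estimator that uses only coalitions smaller than $n^\gamma$, with $1/3<\gamma<1/2$. Their variance hypothesis cannot hold for a bounded utility, and their variance formula omits the covariances between coalition sizes. We prove a Berry--Esseen bound, with the correct variance, for every sampling budget and every truncation level, including the exact Data Shapley value. For exact computation the bound is optimal up to a constant in each of three stability classes. Under deletion stability alone, $O(n)$ sampled coalitions give a normal limit for every $\gamma<1/2$ and every nontrivial utility. For smooth convex risk minimization with a nonconstant second-order influence function, the exact value has Gaussian fluctuations of size $n^{-3/2}\log n$, with approximation error $O(n^{-1/2})$. We also give a consistent variance estimator. Finally, under deletion stability with constant $\beta$, the shortest distribution-free confidence interval of level $1-\alpha$ has worst-case length $(2\log\log(1/\alpha)+O(1))\beta/n$.
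\end{abstract}

\section{Introduction}

Training data are bought, sold and filtered on the basis of numerical scores. One widely used score treats the training points as players in a cooperative game whose payoff is the performance of the fitted model. The Shapley value of this game is called Data Shapley \cite{GZ,Jia}.

The score of a point depends on the other points in the dataset. A buyer and a seller who hold different samples from one population will assign different scores to the same point. The distributional Shapley value \cite{GKZ} removes this dependence by averaging over datasets, but it must itself be estimated from a sample. One therefore needs the distribution of the estimation error.

Wu et al.\ \cite{Wu} approached this problem by writing Data Shapley as an average of U-statistics, one for each coalition size. Their main result, Theorem~5.2, asserts asymptotic normality after all sizes from $n^\gamma$ upward have been discarded, where $1/3<\gamma<1/2$. The discarded sizes carry almost all of the Shapley weight. Moreover, the theorem assumes a lower bound on certain variances that no bounded utility satisfies (Remark~\ref{rem:wu}). This leaves three questions.
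\textit{(1) When are Data Shapley and its Monte Carlo estimators approximately normal, and with what variance? (2) What is the best possible error of that approximation? (3) Which confidence intervals are valid when normality holds, and when it fails?}
We answer them by linearizing all coalition sizes at once and by constructing utilities that attain the resulting bounds.

Section~\ref{sec:related} reviews earlier work and lists our contributions. Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:lin} gives the linearization. Section~\ref{sec:main} contains the main theorems. Section~\ref{sec:est} estimates the variance, Section~\ref{sec:case} treats two families of learners, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Related Work and Contribution}\label{sec:related}

Kwon and Zou \cite{KZ} found the asymptotic variance of the average marginal contribution at a single coalition size, for sizes below about $\sqrt n$. Wu et al.\ \cite{Wu} posed the problem for the average over sizes, and we use their estimator and framework. Jia and Pei \cite{JP} study the mean and variance of Shapley values when providers contribute random samples.

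Two recent papers study the exact value as $n$ grows. For smooth functions of a kernel mean embedding, Tamine et al.\ \cite{Tam} identify a leading term of order $\log n/n$, with $L^1$ error $O(1/n)$. Liu et al.\ \cite{Liu} consider vector measure games, in which the utility is rescaled with $n$. Their Theorem~1 shows that $n$ times Data Shapley is within $O_p(n^{-1/2})$ of a population quantity, the Shapley density. They then prove asymptotic normality and efficiency of a plug-in estimator of that density. We obtain the limit law of Data Shapley itself, with rates, both for a fixed utility and for vector measure games.

Normal limits for one U-statistic of growing order are developed in \cite{MH,PCM,DR}. Here the orders range from $1$ to the full sample size, and the terms are strongly correlated. Our tools are the Hoeffding decomposition \cite{H48,ES}, its control by second differences as in \cite{vZ}, the Berry--Esseen inequality of Chen and Shao \cite{CS}, and the usual conditioning argument for incomplete U-statistics \cite{Jan}. Deletion stability comes from \cite{BE,GKZ}. Conditions on higher differences have been used for cross-validation \cite{AZ}. The idea of sampling small coalitions more heavily appears in \cite{GKZ,WuVR}.

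Our contributions are the following.
\begin{itemize}
\item We prove a finite-sample Berry--Esseen bound for all truncation levels and budgets (Theorem~\ref{thm:main}). Under deletion stability it removes the variance hypothesis of \cite{Wu}, extends $\gamma\in(1/3,1/2)$ to $\gamma\in(0,1/2)$, and lowers the number of sampled coalitions from more than $n^{1+\gamma}$ to at most $7n$. With one more order of stability, no truncation is needed.
\item We prove matching lower bounds for exact computation, for every truncation level and every attainable order of the variance (Theorem~\ref{thm:lower}).
\item We show that deletion stability forces doubly exponential tails, and we determine the minimax length of confidence intervals with its leading constant (Theorem~\ref{thm:tail}).
\item We estimate the variance consistently from the given sample (Theorem~\ref{thm:var}), and compute its asymptotic form for two families of learners (Theorems~\ref{thm:erm} and~\ref{thm:vm}).
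\end{itemize}

\section{Preliminaries}\label{sec:pre}

A dataset is a finite multiset of points of a measurable space $\Z$, and $S+x$ is $S$ with $x$ added. A utility $V$ is a measurable map from datasets to $[0,1]$. Write $\Delta_xF(S)=F(S+x)-F(S)$. Let $Z,Z_1,Z_2,\dots$ be i.i.d.\ with law $\D$. Put $Z_I=\{Z_i:i\in I\}$ and $S_s=Z_{[s]}$, where $[s]=\{1,\dots,s\}$.

The variable $G$ is standard normal and independent of everything else. Its distribution function is $\Phi$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\dk(X,Y)=\sup_t|\P(X\le t)-\P(Y\le t)|$. The positive constants $c,C$ are absolute unless stated otherwise. In asymptotic statements, implied constants may depend on the utility, on $\D$ and on the valued point.

\subsection{Data Shapley}

Fix the point $z$ to be valued. Let $n\ge3$, $N=n-1$ and $B=S_N+z$. Define
\[
h=\Delta_zV,\qquad \mu_s=\E h(S_s),\qquad U_s=\binom Ns^{-1}\sum_{I\subseteq[N],\,|I|=s}h(Z_I).
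\]

\begin{definition}[\cite{GZ,Jia,GKZ}]
The Data Shapley value of $z$ in $B$, and its distributional Shapley value at dataset size $K$, are
\[
\nu(z;B)=\frac1n\sum_{s=0}^{n-1}U_s,\qquad \nu(z;K)=\frac1K\sum_{s=0}^{K-1}\mu_s .
\]
\end{definition}

\subsection{U-statistics}

Each $U_s$ is a U-statistic of order $s$ with mean $\mu_s$. Its incomplete version $\hat U_s$ averages $h(Z_I)$ over $m_s\ge1$ uniformly random $s$-subsets $I\subseteq[N]$. These subsets are independent of one another, across all sizes, and of the data. We allow $m_s=\infty$, which means $\hat U_s=U_s$.

\begin{definition}[\cite{Wu}]
For $1\le K\le n$, the Monte Carlo estimator truncated at $K$ is $\hat\nu_K=K^{-1}\sum_{s=0}^{K-1}\hat U_s$.
\end{definition}

If $K=n$ and all $m_s=\infty$, then $\hat\nu_K=\nu(z;B)$. In general the error has a data part and a Monte Carlo part:
\[
K\bigl(\hat\nu_K-\nu(z;K)\bigr)=T_K+M_K,\qquad
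T_K=\sum_{s=1}^{K-1}(U_s-\mu_s),\quad M_K=\sum_{s=1}^{K-1}(\hat U_s-U_s).
\]

\section{From Data Shapley to a Single Linear Statistic}\label{sec:lin}

For $s\ge1$ let
\[
h_{1,s}(x)=\E h(S_{s-1}+x)-\mu_s,\qquad \zeta_{1,s}=\E h_{1,s}(Z)^2,\qquad \kappa_s=\|h(S_s)-\mu_s\|_4 .
\]
The sum $\sum_{i\le s}h_{1,s}(Z_i)$ is the orthogonal projection of $h(S_s)-\mu_s$ onto additive functions. Let $r_s$ be the $L^2$ norm of the residual. Then
\begin{equation}\label{eq:pyth}
\Var h(S_s)=s\zeta_{1,s}+r_s^2 .
\end{equation}
All sizes use the same observations, so their projections must be added before the variance is taken. Set
\[
g_K=\sum_{s=1}^{K-1}s\,h_{1,s},\qquad \sigma_K^2=\E g_K(Z)^2=\sum_{s,t=1}^{K-1}st\,\E[h_{1,s}(Z)h_{1,t}(Z)].
\]
For a function $F$ of $Z_1,\dots,Z_N$, let $\E_i$ integrate out $Z_i$, and put $\En(F)=\sum_i\|F-\E_iF\|_2^2$.

\begin{lemma}\label{lem:lin}
Let $2\le K\le N+1$, and let $(a_s)$ be nonincreasing with $sr_s\le a_s$ for $1\le s<K$. Then
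\[
T_K=\frac1N\sum_{i=1}^Ng_K(Z_i)+R_K,\qquad \|R_K\|_2\le\En(R_K)^{1/2}\le\frac4N\sum_{s=1}^{K-1}a_s .
\]
\end{lemma}

The lemma holds for any bounded symmetric kernels and any $N\ge1$. Its bound on $\En(R_K)$ remains valid for sizes close to $N$, where $U_s$ performs almost no averaging. This is what allows us to remove the truncation. The proof is in Appendix~\ref{app:lin}.

\begin{remark}\label{rem:wu}
Theorem~5.2 of \cite{Wu} assumes that $\zeta_{1,s}$ exceeds a positive constant as $s$ grows. By \eqref{eq:pyth} and $|h|\le1$, we always have $\zeta_{1,s}\le1/s$, so this assumption cannot hold. Once it is dropped, two changes to the conclusion are needed. First, the mean of $\hat\nu_K$ is $\nu(z;K)$ rather than $\nu(z;n)$. Second, the diagonal sum $\sum_ss^2\zeta_{1,s}$ must be replaced by $\sigma_K^2$. Remark~\ref{rem:cover} shows that the diagonal sum can give intervals whose coverage tends to zero.
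\end{remark}

\section{Asymptotic Normality and Statistical Inference}\label{sec:main}

\subsection{Deletion stability of higher order}

We call $V$ \emph{deletion stable with constant $\beta$} if $|\Delta_xV(S)|\le\beta/(|S|+1)$ for all $S$ and $x$. This is the condition used in \cite{GKZ,Wu}. Our normal approximation needs only averaged bounds.

\begin{definition}
With essential suprema over $x,y$ under $\D$, let
\[
\beta_1(s)=\operatorname*{ess\,sup}_x\|h(S_s+x)\|_4,\qquad
\beta_2(s)=\operatorname*{ess\,sup}_x\|\Delta_xh(S_s)\|_4,
\]
\[
\beta_3(s)=\operatorname*{ess\,sup}_{x,y}\|\Delta_x\Delta_yh(S_s)\|_4 .
\]
For $q\in\{1,2,3\}$, the utility is \emph{stable of order $q$ with constant $\beta$} if $\beta_j(s)\le\beta/(s+1)^j$ for all $j\le q$ and $s\ge0$.
\end{definition}

\begin{remark}
Deletion stability implies stability of order $1$. The utilities of \cite{Tam}, with one point per player, are stable of order $2$. They have the form $F(\bar e_S)$, where $\bar e_S$ is the mean over $S$ of a bounded feature map $e$, and $\nabla F$ is bounded and Lipschitz. The function
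\[
w\mapsto F\Bigl(\frac{\bar e_S+w_1e(z)+w_2e(x)}{1+w_1+w_2}\Bigr)
\]
then has a bounded Lipschitz gradient on $[0,1]^2$. Its first and mixed differences with step $1/|S|$ are $h(S)$ and $\Delta_xh(S)$. Section~\ref{sec:case} shows that smooth convex risk minimization is stable of order $3$.
\end{remark}

\subsection{Asymptotic normality}

Define the Monte Carlo variance, the total variance and a size factor by
\[
\tau^2=\sum_{s=1}^{K-1}\frac{\Var h(S_s)}{m_s},\qquad v=\frac{\sigma_K^2}N+\tau^2,\qquad L_q(K)=\sum_{s=1}^{K-1}s^{-(q-1)/2}.
\]
For $q=1,2,3$, the factor $L_q(K)$ has order $K$, $\sqrt K$ and $\log K$. The error due to sampling coalitions is measured by
\[
\varepsilon=\min\Bigl\{\eta,\Bigl(\frac{\tau^2}v\Bigr)^{1/3}\Bigr\},\qquad
\eta=\frac1{\tau^2}\Biggl[\Bigl(\sum_{s=1}^{K-1}\frac{\kappa_s^4}{m_s^3}\Bigr)^{1/2}+\sum_{s=1}^{K-1}\sqrt{\frac sN}\,\frac{\kappa_s^2}{m_s}\Biggr].
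\]
We set $\varepsilon=0$ when $\tau=0$, as is the case for exact computation.

\begin{theorem}\label{thm:main}
Let $V$ be stable of order $q\in\{1,2,3\}$ with constant $\beta$. For every $2\le K\le n$ and all budgets $m_s$ such that $v>0$,
\begin{equation}\label{eq:main}
\dk\Bigl(\frac{K(\hat\nu_K-\nu(z;K))}{\sqrt v},\,G\Bigr)\le C\Bigl(\frac{\beta L_q(K)}{N\sqrt v}+\varepsilon\Bigr).
\end{equation}
In particular, if $\sigma_n>0$, the exact Data Shapley value satisfies
\[
\dk\Bigl(\frac{n\sqrt N\,(\nu(z;B)-\nu(z;n))}{\sigma_n},\,G\Bigr)\le\frac{C\beta L_q(n)}{\sigma_n\sqrt N}.
\]
\end{theorem}

A convenient allocation, with a parameter $m\ge1$, is
\begin{equation}\label{eq:alloc}
m_s=1+\lceil m(s+1)^{-5/4}\rceil .
\end{equation}
It uses at most $2K+5m$ coalitions. Call the utility \emph{nontrivial} if $\Var h(S_s)>0$ for at least one $s$. If it is trivial, then $\hat\nu_K=\nu(z;K)$ almost surely and there is no error to describe.

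\begin{corollary}\label{cor:rates}
Fix $\D$, $z$ and a nontrivial utility that is stable of order $q$. Let $d_n$ be the left side of \eqref{eq:main}. In parts (a)--(c), use the allocation \eqref{eq:alloc}.
\begin{enumerate}[(a)]
\item If $q=1$, $m=n$ and $K=\lceil n^\gamma\rceil$ with $0<\gamma<1/2$, then $d_n=O(n^{\gamma-1/2})$.
\item If $q=2$ and $K=n$, then $d_n=O\bigl(m^{-1/2}+(\sigma_n+\sqrt{n/m})^{-1}\bigr)$. For example, $m=\sqrt n$ always gives $d_n=O(n^{-1/4})$.
\item If $q=3$ and $K=m=n$, then $d_n=O\bigl(n^{-1/2}\log n/(1+\sigma_n)\bigr)$.
\item Suppose that $\min_sm_s/n\to\infty$ and $\liminf\sigma_K>0$. Then $d_n\to0$ whenever $L_q(K)=o(\sigma_K\sqrt n)$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:main}. Parts (a)--(c) need no lower bound on $\sigma_K$ or $\zeta_{1,s}$, because $v$ includes the Monte Carlo variance. Parts (b) and (c) concern the full target $\nu(z;n)$. Part (d) covers exact computation and the budgets of \cite{Wu}.

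We next show that the first term of \eqref{eq:main} cannot be improved, even by choosing another normalization. Put
\[
d^*_{n,K}=\inf_{b>0}\dk(T_K/b,G),\qquad \bar\sigma_1(K)=\sqrt K,\qquad \bar\sigma_2(K)=\bar\sigma_3(K)=\log K .
\]
Stability of order $q$ implies $\sigma_K\le C\beta\bar\sigma_q(K)$ (Appendix~\ref{app:lin}). Part (i) below therefore covers every attainable order of $\sigma_K$.

\begin{theorem}\label{thm:lower}
Let $\Z=\{-1,0,1\}$ and $z=0$, and let $\D$ be uniform on $\{-1,1\}$.
\begin{enumerate}[(i)]
\item Let $q\in\{1,2,3\}$, $3\le K\le n$ and $0<\sigma\le c\,\bar\sigma_q(K)$. There is a utility, deletion stable and stable of order $q$ with constant $1$, such that $\sigma_K=\sigma$ and
\[
d^*_{n,K}\ge c\min\Bigl\{1,\frac{L_q(K)}{\sigma\sqrt N}\Bigr\}.
\]
\item Let $1/2\le\gamma\le1$ and $K=\lceil n^\gamma\rceil$. There is a fixed deletion stable utility for which $\sigma_K$ has a positive limit and $\liminf d^*_{n,K}>0$. For $\gamma=1$ it is also stable of order $2$.
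\item There is a fixed deletion stable utility, stable of order $2$, with $\sigma_n\asymp\log n$ and $d^*_{n,n}\asymp1/\log n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In the setting of Corollary~\ref{cor:rates}(d), the exponent $1/2$ is thus the exact threshold under deletion stability. Under stability of order $2$, exact Data Shapley is asymptotically normal as soon as $\sigma_n\to\infty$, and this condition cannot be weakened to $\liminf\sigma_n>0$.

\subsection{Inference procedure}

Section~\ref{sec:est} constructs an estimator $\hat v$ of $v$ when all $m_s\ge2$. It satisfies $\hat v/v\to1$ in probability whenever the right side of \eqref{eq:main} tends to zero. By Slutsky's theorem, the interval
\[
\hat\nu_K\pm\Phi^{-1}(1-\alpha/2)\,\sqrt{\hat v}/K
\]
then covers $\nu(z;K)$ with probability tending to $1-\alpha$. Rejecting the values outside it gives a Wald test of asymptotic size $\alpha$.

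If only deletion stability is known, Theorem~\ref{thm:lower} shows that normality can fail at $K=n$. Inference on $\nu(z;n)$ is still possible, and its optimal precision can be determined.

\begin{theorem}\label{thm:tail}
In parts (i) and (ii), let $V$ be deletion stable with constant $\beta$.
\begin{enumerate}[(i)]
\item For every $\D$, every $K\le n$, all budgets and every real $k\ge1$,
\[
\P\bigl(K|\hat\nu_K-\nu(z;K)|>\beta(4\log k+6)\bigr)\le4e^{-k}.
\]
Consequently, $K(\hat\nu_K-\nu(z;K))/b_n$ can converge in law to $G$ only if $b_n\to0$.
\item Let $0<\alpha<1$, $k=\log(4/\alpha)$, $K=\lceil n/k\rceil$ and $m_s\ge k$. For every $\D$, the interval
\[
\frac Kn\,\hat\nu_K\pm\frac{\beta(\log k+6)}n
\]
contains $\nu(z;n)$ with probability at least $1-\alpha$.
\item Let $0<\beta\le1$ and $e^{-n}\le\alpha\le1/4$. There is a utility, deletion stable with constant $\beta$, with the following property. Every possibly randomized interval based on $B$ that covers $\nu(z;n)$ with probability at least $1-\alpha$ for all $\D$ has, for some $\D$, length at least $2\beta(\log\log(1/\alpha)-5)/n$ with probability at least $1/4$.
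\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tail}. In the range of (iii), the minimax length is therefore $(2\log\log(1/\alpha)+O(1))\beta/n$. Simultaneous inference costs very little. For an i.i.d.\ dataset, condition on each point in turn and apply (ii) with $\alpha/n$. This covers all $n$ values at once, with half-length $\beta(\log\log(4n/\alpha)+6)/n$.

\section{Estimating Algorithm}\label{sec:est}

The Double Monte Carlo method of \cite{Wu} estimates one $\zeta_{1,s}$ at a time. To capture the covariances between sizes, we draw the size inside the inner loop. We also compare two observations on a common coalition, as in the jackknife. Let $w_s=1$ if $q=1$, and $w_s=1/s$ if $q\ge2$. Put $W_K=\sum_{s=1}^{K-1}w_s$ and $K'=\min\{K,N\}$.

\begin{algorithm}[ht]
\caption{Double Monte Carlo across coalition sizes}
\begin{algorithmic}[1]
\REQUIRE $Z_1,\dots,Z_N$; an integer $1\le J\le N/2$; the evaluations used in $\hat\nu_K$, with all $m_s\ge2$.
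\FOR{$i,j\in[J]$, independently}
\STATE Draw $s\in[K'-1]$ with probability $p_s=w_s/W_{K'}$.
\STATE Draw a uniform $(s-1)$-subset $I$ of $[N]\setminus\{2i-1,2i\}$.
\STATE Set $D_{ij}=(s/p_s)\,[h(Z_I+Z_{2i-1})-h(Z_I+Z_{2i})]$.
\ENDFOR
\STATE Set $\bar D_i=J^{-1}\sum_jD_{ij}$ and $\hat\sigma^2=(2J)^{-1}\sum_i\bar D_i^2$.
\STATE Let $\hat\varsigma_s^2$ be the unbiased sample variance of the evaluations in $\hat U_s$. Set $\hat\tau^2=\sum_{s=1}^{K-1}\hat\varsigma_s^2/m_s$, omitting terms with $m_s=\infty$.
\RETURN $\hat v=\hat\sigma^2/N+\hat\tau^2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:var}
Under the hypotheses of Theorem~\ref{thm:main}, with all $m_s\ge2$,
\[
\bigl\|\sqrt{\hat v/v}-1\bigr\|_2\le C\Bigl(\frac{\beta L_q(K)}{N\sqrt v}+\sqrt\varepsilon+\frac{\beta W_K}{\sqrt{JNv}}\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:var}. The algorithm uses $4J^2$ additional utility evaluations and no new data. Since $W_K\le L_q(K)$, the choice $J=\lfloor N/2\rfloor$ bounds the third term by a constant times the first. Much smaller values often suffice. In Corollary~\ref{cor:rates}(c) it is enough that $J/\log^2n\to\infty$. If also $\sigma_n\asymp\log n$, any $J\to\infty$ is enough.

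\section{Case Studies}\label{sec:case}

\subsection{Convex risk minimization}

\begin{asmp}\label{as:erm}
The measurable loss $\ell(\theta,x)$ is convex in $\theta\in\mathbb R^d$. On a ball around $\theta^*$ it is $C^4$ in $\theta$, and its derivatives of orders $1$ to $4$ are bounded uniformly in $x$. Also, $\E\nabla\ell(\theta^*,Z)=0$ and $H=\E\nabla^2\ell(\theta^*,Z)$ is positive definite. The score $u:\mathbb R^d\to[0,1]$ is $C^3$ on that ball. Whenever $\sum_{x\in S}\ell(\cdot,x)$ has a unique minimizer $\hat\theta_S$, the utility is $V(S)=u(\hat\theta_S)$.
\end{asmp}

The utility is arbitrary on all other datasets, and it need not be deletion stable. Write $\ell_x=\ell(\cdot,x)$ and $\iota_x=-H^{-1}\nabla\ell_x$. With all derivatives taken at $\theta^*$, define
\begin{equation}\label{eq:psi}
\psi(x)=\iota_x^\top\nabla^2u\,\iota_z-\nabla u^\top H^{-1}\bigl(\nabla^2\ell_x\,\iota_z+\nabla^2\ell_z\,\iota_x+(\E\nabla^3\ell_Z)[\iota_x,\iota_z]\bigr).
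\end{equation}
This is the second-order influence function of the pair $(x,z)$; compare \cite{BYF}.

\begin{theorem}\label{thm:erm}
Under Assumption~\ref{as:erm}, the utility is stable of order $3$, and $\sigma_K=\omega\log K+O(1)$, where $\omega^2=\Var\psi(Z)$. If $\omega>0$, then
\[
\dk\Bigl(\frac{n\sqrt N\,(\nu(z;B)-\nu(z;n))}{\sigma_n},G\Bigr)=O(n^{-1/2}),
\]
and hence
\[
\frac{n^{3/2}}{\log n}\bigl(\nu(z;B)-\nu(z;n)\bigr)\xrightarrow{d}\mathcal N(0,\omega^2).
\]
\end{theorem}

Logistic regression with an intercept satisfies the conditions on the loss if the feature vector is bounded, its second moment matrix is nonsingular, and the population risk has a minimizer. Suppose that $u$ equals a constant minus the population risk near $\theta^*$. Then $\psi(x)=-\nabla\ell_x^\top H^{-1}\nabla\ell_z$. Since $\nabla\ell_z\ne0$ and $\nabla\ell_Z$ has nonsingular covariance, $\omega>0$ for every $z$. Accuracy on a fixed test set is also allowed, provided no test point lies on the decision boundary of $\theta^*$. In that case $\omega=0$, but Corollary~\ref{cor:rates}(c) still applies if the utility is nontrivial.

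\begin{remark}\label{rem:cover}
Suppose that $\omega>0$, $K=\lceil n^\gamma\rceil$ and $\min_sm_s/n\to\infty$. By Corollary~\ref{cor:rates}(d), $\hat\nu_K$ is asymptotically normal on the scale $\log K/(K\sqrt n)$. By \eqref{eq:conseq} below, $\sum_ss^2\zeta_{1,s}$ is bounded. The interval of \cite{Wu}, with the true $\zeta_{1,s}$ inserted, therefore has length $O(1/(K\sqrt n))$. Its probability of covering any nonrandom target tends to zero. A deletion stable instance is $V(S)=1-\bar x_S^2$ on $\Z=[-1,1]$, where $\bar x_S$ is the mean of $S$ and $\bar x_\emptyset=0$. If $\E Z=0$, then $\psi(x)=-2xz$, so $\omega>0$ whenever $z\ne0$ and $\Var Z>0$.
\end{remark}

\subsection{Vector measure games}

Let $e$ be a bounded, strongly measurable map from $\Z$ to a Banach space, and put $\bar e=\E e(Z)$. Let $\rho$ take values in $[0,1]$ and have three bounded continuous Fr\'echet derivatives on an open set containing the closed convex hull of $\{0\}\cup e(\Z)$. Following \cite{Liu}, define the utility for $|S|\le n$ and the Shapley density by
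\[
V(S)=\rho\Bigl(\frac1n\sum_{x\in S}e(x)\Bigr),\qquad \varphi(z)=\int_0^1D\rho(t\bar e)[e(z)]\,dt .
\]

\begin{theorem}\label{thm:vm}
Let $\tilde\psi(x)=\int_0^1t\,D^2\rho(t\bar e)[e(z),e(x)-\bar e]\,dt$, and suppose that $\E\tilde\psi(Z)^2>0$. Then $\sigma_n^2\to\E\tilde\psi(Z)^2$, and
\[
\dk\Bigl(\frac{\sqrt N\,(n\nu(z;B)-\varphi(z))}{\sigma_n},G\Bigr)=O(n^{-1/2}).
\]
If $\nu(z;B)$ is replaced by $\hat\nu_n$, with any budgets $m_s\ge1$, the distance is $O(n^{-1/3})$.
\end{theorem}

This refines the $O_p(n^{-1/2})$ bound of \cite[Theorem~1(i)]{Liu} to a limit law with a rate, at the price of a bounded embedding and more smoothness. The function $\tilde\psi$ is the influence function of $\D\mapsto\varphi(z)$. Thus Data Shapley has the first-order variance of a plug-in estimator, and one sampled coalition per size already attains it. Theorems~\ref{thm:erm} and~\ref{thm:vm} are proved in Appendix~\ref{app:case}.

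\section{Conclusion}\label{sec:concl}

We have given a normal approximation for Data Shapley that covers all coalition sizes, shown that it is optimal for exact computation, and turned it into valid confidence intervals. The covariances between sizes are essential: for smooth risk minimization with $\omega>0$ they multiply the variance by a factor of order $\log^2n$. Deletion stability alone does not guarantee normality of the full value, but it does give distribution-free intervals of optimal length. We do not claim that the Monte Carlo term $\varepsilon$ is optimal, and we have not studied the procedures numerically.

\newpage
\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:lin} and Consequences of Stability}\label{app:lin}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Write the Hoeffding decomposition
\[
h(S_s)=\mu_s+\sum_{k=1}^s\ \sum_{A\subseteq[s],\,|A|=k}f_{s,k}(Z_A).
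\]
Each $f_{s,k}$ integrates to zero in each argument, so the terms are orthogonal. Put $b_{s,k}=\binom sk\|f_{s,k}\|_2^2$. Then $f_{s,1}=h_{1,s}$ and $r_s^2=\sum_{k\ge2}b_{s,k}$.

A uniform $s$-subset of $[N]$ contains a given $k$-set with probability $\pi_{s,k}=\binom sk/\binom Nk\le(s/N)^k$. The degree-$k$ part of $U_s$ is therefore $\pi_{s,k}\sum_{A\subseteq[N],|A|=k}f_{s,k}(Z_A)$, with squared norm $\pi_{s,k}b_{s,k}$. In particular, we recover the classical bound
\begin{equation}\label{eq:varU}
\Var U_s\le\frac sN\Var h(S_s),
\end{equation}
which holds for any square-integrable symmetric kernel.

The degree-one parts sum to $N^{-1}\sum_ig_K(Z_i)$. Let $Q_s$ be the part of $U_s$ of degree at least two, so that $R_K=\sum_{s<K}Q_s$. The form $\En$ multiplies the squared norm of the degree-$k$ part by $k$. Hence $\|R_K\|_2^2\le\En(R_K)$ and
\[
\En(Q_s)\le\sum_{k=2}^sk\,(s/N)^k\,b_{s,k}.
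\]
If $x=s/N<1$ and $k\ge2$, then
\[
kx^{k-2}\le2\sum_{j=0}^{k-2}x^j\le\frac{2N}{N-s}\le4c_s^2,\qquad\text{where } c_s=\sqrt{\frac N{N-s+1}}.
\]
The bound $kx^{k-2}\le4c_s^2$ also holds for $s=N$, since $k\le N$. So $\En(Q_s)^{1/2}\le2c_ssr_s/N$. As $\En^{1/2}$ is a seminorm,
\[
\En(R_K)^{1/2}\le\frac2N\sum_{s=1}^{K-1}a_sc_s .
\]
The sequence $(c_s)$ increases, so its average over $[K-1]$ is at most its average over $[N]$. The latter is $N^{-1/2}\sum_{j\le N}j^{-1/2}\le2$. Since $(a_s)$ is nonincreasing, Chebyshev's sum inequality gives $\sum a_sc_s\le2\sum a_s$.
\end{proof}

\begin{lemma}\label{lem:stab}
For $s\ge1$,
\[
\|h_{1,s}\|_\infty\le2\min\{\beta_1(s-1),\beta_2(s-1)\},\qquad
r_s\le\kappa_s\le\min\{2\beta_1(s-1),\,C\sqrt s\,\beta_2(s-1)\}.
\]
Also $r_1=0$, and $r_s\le s\,\beta_3(s-2)$ for $s\ge2$.
\end{lemma}

\begin{proof}
The bounds involving $\beta_1$, and the relations $r_s\le\kappa_s$ and $r_1=0$, follow from the definitions. The other bound on $h_{1,s}$ follows from
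\begin{equation}\label{eq:h1}
h_{1,s}(x)=\E\Delta_xh(S_{s-1})-\E\Delta_Zh(S_{s-1}).
\end{equation}
Next, $(1-\E_s)h(S_s)=(1-\E_s)\Delta_{Z_s}h(S_{s-1})$ has $L^4$ norm at most $2\beta_2(s-1)$. By symmetry and Jensen's inequality, the same bound holds for each Doob martingale difference $d_i$ of $h(S_s)$. Burkholder's inequality gives $\kappa_s\le C(\sum_i\|d_i\|_4^2)^{1/2}\le C\sqrt s\,\beta_2(s-1)$.

Finally, let $\Pi=(1-\E_{s-1})(1-\E_s)$. This orthogonal projection annihilates every function that omits $Z_{s-1}$ or $Z_s$. Therefore
\[
r_s^2\le\sum_k\binom k2b_{s,k}=\binom s2\|\Pi h(S_s)\|_2^2
=\binom s2\|\Pi\Delta_{Z_{s-1}}\Delta_{Z_s}h(S_{s-2})\|_2^2\le s^2\beta_3(s-2)^2.\qedhere
\]
\end{proof}

Under stability of order $q$, with $w_s$ as in Section~\ref{sec:est}, the lemma gives
\begin{equation}\label{eq:conseq}
s\|h_{1,s}\|_\infty\le2\beta w_s,\qquad \kappa_s\le C\beta\sqrt{w_s}/s,\qquad sr_s\le C\beta s^{-(q-1)/2}.
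\end{equation}
Note that $w_s\le s^{-(q-1)/2}$. By \eqref{eq:pyth} we also get $\sigma_K\le\sum_{s<K}\sqrt s\,\kappa_s\le C\beta\bar\sigma_q(K)$.

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}}\label{app:main}

We prove a slightly more general bound. If $(a_s)$ is nonincreasing and $s\max\{r_s,\|h_{1,s}\|_\infty\}\le a_s$ for $1\le s<K$, then
\begin{equation}\label{eq:general}
\dk\Bigl(\frac{T_K+M_K}{\sqrt v},G\Bigr)\le C\Bigl(\frac{A}{N\sqrt v}+\varepsilon\Bigr),\qquad A=\sum_{s=1}^{K-1}a_s .
\end{equation}
By \eqref{eq:conseq}, the theorem follows on taking $a_s=C\beta s^{-(q-1)/2}$.

\paragraph{Step 1: the data part.}
We use Theorem~2.1 of \cite{CS} in the following form. Let $X_i$ be independent. Let $\xi_i$ be a centered function of $X_i$, with $\sum_i\E\xi_i^2=1$, and put $\Xi=\sum_i\xi_i$. Let $Y$ be a function of all the $X_j$, and let $Y_i$ be a function of $(X_j)_{j\ne i}$. Then
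\[
\dk(\Xi+Y,G)\le6.1\sum_i\E|\xi_i|^3+\E|\Xi Y|+\sum_i\E|\xi_i(Y-Y_i)|.
\]
Take $\xi_i=g_K(Z_i)/(N\sqrt v)$ for $i\le N$. Append $l$ independent centered normal summands, each of variance $\tau^2/(lv)$. Take $Y=R_K/\sqrt v$, with $Y_i=\E_iY$ for $i\le N$ and $Y_i=Y$ otherwise.

The sum of third moments is at most $\|g_K\|_\infty/(N\sqrt v)+Cl^{-1/2}$, and $\|g_K\|_\infty\le A$. By Cauchy--Schwarz, the other two terms are at most $\|Y\|_2$ and $\En(Y)^{1/2}$. Applying Lemma~\ref{lem:lin} and letting $l\to\infty$ gives
\begin{equation}\label{eq:step1}
\dk\Bigl(\frac{T_K+\tau G}{\sqrt v},G\Bigr)\le\frac{CA}{N\sqrt v}.
\end{equation}
If $\tau=0$, then $M_K=0$ almost surely and we are done. Assume from now on that $\tau>0$.

\paragraph{Step 2: the bound with $\eta$.}
Given $B$, the variable $M_K$ is a sum of independent centered terms $X_{sj}=(h(Z_{I_{sj}})-U_s)/m_s$, where $I_{sj}$ are the sampled subsets. Its conditional variance is
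\[
\tau_B^2=\sum_s\frac{U_s'-(U_s-\mu_s)^2}{m_s},
\]
where $U_s'$ is the U-statistic with kernel $(h-\mu_s)^2$. Thus $\E\tau_B^2\le\tau^2$. Applying \eqref{eq:varU} to both kernels gives
\begin{equation}\label{eq:tauB}
\E|\tau_B^2-\tau^2|\le2\sum_s\sqrt{\frac sN}\,\frac{\kappa_s^2}{m_s}\le2\eta\tau^2 .
\end{equation}
By Jensen's inequality, $\|U_s-\mu_s\|_4\le\kappa_s$. Hence
\begin{equation}\label{eq:fourth}
\sum_{s,j}\E X_{sj}^4\le16\sum_s\frac{\kappa_s^4}{m_s^3}\le16\eta^2\tau^4 .
\end{equation}
Consider the event $|\tau_B^2-\tau^2|\le\tau^2/2$. On it, apply the classical Berry--Esseen theorem conditionally on $B$, bound the third moments by Cauchy--Schwarz, and compare the two normal variances. This gives
\[
\sup_t|\P(M_K\le t\mid B)-\Phi(t/\tau)|\le\frac C{\tau^2}\Bigl[\Bigl(\sum_{s,j}\E[X_{sj}^4\mid B]\Bigr)^{1/2}+|\tau_B^2-\tau^2|\Bigr].
\]
The complementary event has probability at most $4\eta$. So the expectation of the left side is at most $C\eta$. Since $T_K$ is a function of $B$, we obtain $\dk(T_K+M_K,T_K+\tau G)\le C\eta$. Together with \eqref{eq:step1}, this gives \eqref{eq:general} with $\eta$ in place of $\varepsilon$.

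\paragraph{Step 3: the bound with $(\tau^2/v)^{1/3}$.}
For any $X,Y$ and $\delta>0$,
\[
\dk(X+Y,G)\le\dk(X,G)+\delta+\delta^{-2}\E Y^2 .
\]
Take $X=(T_K+\tau G)/\sqrt v$ and $Y=(M_K-\tau G)/\sqrt v$. Then $\E Y^2\le2\tau^2/v$. The choice $\delta=(\tau^2/v)^{1/3}$ completes the proof of \eqref{eq:general}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Constants here may depend on $V,\D,z$. Choose $s_0$ with $\Var h(S_{s_0})>0$. Under \eqref{eq:alloc} we have $m_{s_0}\le3m$. So for $K>s_0$,
\[
\tau^2\ge c/m,\qquad N\sqrt v\ge c\sqrt n\,\bigl(\sigma_K+\sqrt{n/m}\bigr).
\]
Also $1/m_s\le(s+1)^{5/4}/m$. If $q=1$, then $\kappa_s\le C/s$, which gives $\eta\le C(K^{3/8}m^{-1/2}+K^{3/4}n^{-1/2})$. If $q\ge2$, then $\kappa_s\le Cs^{-3/2}$. The resulting series $\sum s^{-9/4}$ and $\sum s^{-5/4}$ converge, so $\eta\le C(m^{-1/2}+n^{-1/2})$. Substituting in \eqref{eq:main} proves (a)--(c). In (b) and (c), the term $n^{-1/2}$ is absorbed because $\sigma_n=O(\log n)$.

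In (d), we have $\tau^2\le C/\min_sm_s=o(1/n)$ and $v\ge\sigma_K^2/N$. Hence $\tau^2/v\to0$, and both terms of \eqref{eq:main} tend to zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The utilities.}
For a dataset $S$, let $t=|S|+1$ and let $y$ be the sum of its elements. Fix $p\in[1,2]$ and $a,b\in(0,c_0]$, and set
\[
h^*(S)=a\,\phi(y,t)+b\,t^{-p}\cos(y/\sqrt t).
\]
Here $\phi$ is one of
\[
\phi_1=t^{-1}\sin(\delta y/\sqrt t),\qquad \phi_2=y/t^2,\qquad \phi_3=y/t^3,
\]
and $c_0,\delta\in(0,1)$ are small absolute constants. Put $V(S)=1/2$ if $0\notin S$, and $V(S+0)=1/2+h^*(S)$ for all $S$. Then $h=h^*$ on datasets that do not contain $0$. Since $|h^*|\le2c_0/t$, the utility takes values in $[0,1]$ and is deletion stable with constant $6c_0$.

On the convex region $\{|y|\le t,\ t\ge1\}$, the partial derivatives of order $j\le2$ of $t^{-p}\cos(y/\sqrt t)$ are $O(t^{-p-j/2})$. Those of $\phi_2$ and $\phi_3$ are $O(t^{-1-j})$. Adding a point moves $(y,t)$ by $(\pm1,1)$ within this region. So for small $c_0$, the utility is stable of order $q$ with constant $1$, provided that $p\ge(q+1)/2$ and that $\phi_1$ is used only when $q=1$.

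\paragraph{Decomposition.}
The cosine term is unchanged when all signs are flipped. Its first projection is thus an even centered function on $\{-1,1\}$, and so it vanishes. With $t=s+1$, the first projection of $\phi_1$ is
\[
x\mapsto x\,t^{-1}\sin(\delta/\sqrt t)\cos^{s-1}(\delta/\sqrt t),
\]
and those of $\phi_2,\phi_3$ are $x/t^2$ and $x/t^3$. Hence $g_K(x)=\sigma_Kx$. The number $\sigma_K$ is proportional to $a$ and does not depend on $b$. In the three cases it has order $a\delta\sqrt K$, $a\log K$ and $a$.

Let $X=N^{-1/2}\sum_{i\le N}Z_i$ and write
\[
Y:=\sqrt N\,T_K/\sigma_K=X+Y_o+Y_e ,
\]
where $Y_o$ and $Y_e$ are the normalized remainders of the $\phi$ term and the cosine term. Put
\[
\Lambda=\sum_{s=1}^{K-1}s^{1-p},\qquad \vartheta=\frac{b\Lambda}{\sigma_K\sqrt N}.
\]
Lemma~\ref{lem:lin} gives $\|Y_e\|_2\le4\vartheta$. For $\phi_2$ and $\phi_3$ we have $Y_o=0$. For $\phi_1$, the inequality $|\sin x-x|\le|x|^3/6$ bounds the residual norm of $a\phi_1$ at size $s$ by $Ca\delta^3/t$. The lemma then gives $\|Y_o\|_2\le C\delta^2\sqrt{K/N}\le C\delta^2$.

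\paragraph{An odd test function.}
Let $f$ be the odd function with
\[
f'(x)=\int_{-1}^1(1-|\xi|)\cos(\xi x)\,d\xi=\Bigl(\frac{\sin(x/2)}{x/2}\Bigr)^2 .
\]
Then $\int|f'|=2\pi$ and $|f''|\le1$. Since $\E f(\lambda G)=0$ for every $\lambda>0$, integration by parts gives $|\E f(Y)|\le2\pi d^*_{n,K}$. The variable $X+Y_o$ is an odd function of the data, so $\E f(X+Y_o)=0$. Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
\E f(Y)\ge\E[f'(X)Y_e]-\|Y_o\|_2\|Y_e\|_2-\tfrac12\|Y_e\|_2^2 .
\end{equation}

Let $y_s=Z_1+\dots+Z_s$, $\lambda_1=\xi/\sqrt N$ and $\lambda_2=(s+1)^{-1/2}$, with $|\xi|\le1$. By independence,
\[
\E[\cos(\lambda_1y_N)\cos(\lambda_2y_s)]=\tfrac12\cos^{N-s}\lambda_1\,\bigl[\cos^s(\lambda_1+\lambda_2)+\cos^s(\lambda_1-\lambda_2)\bigr].
\]
Expanding the powers yields
\[
\Cov\bigl(\cos(\lambda_1y_N),\cos(\lambda_2y_s)\bigr)=\cos^N\lambda_1\,\cos^s\lambda_2\sum_{j\ge1}\binom s{2j}(\tan\lambda_1\tan\lambda_2)^{2j}.
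\]
This is zero for $s=1$. On $[-1,1]$ we have $\cos x\ge e^{-x^2}$ and $|\tan x|\ge|x|$. So for $s\ge2$ the term $j=1$ alone is at least $c\,\xi^2s/N$. Integrate over $\xi$ and sum over $s$. By symmetry of $X$ in the observations, and since $K\ge3$,
\[
\E[f'(X)Y_e]\ge\frac{c\,b\sqrt N}{\sigma_K}\sum_{s=2}^{K-1}\frac{s}{N(s+1)^p}\ge c_1\vartheta ,
\]
where $c_1$ does not depend on $\delta$. Now \eqref{eq:taylor} gives $\E f(Y)\ge\vartheta(c_1-C\delta^2-8\vartheta)$. Fix $\delta$ small. Then there is an absolute $\vartheta_0>0$ such that
\begin{equation}\label{eq:low}
d^*_{n,K}\ge c\,\vartheta\qquad\text{whenever }\vartheta\le\vartheta_0 .
\end{equation}

\paragraph{Choice of parameters.}
For (i), take $p=(q+1)/2$, so that $\Lambda=L_q(K)$. Use $\phi_1$ if $q=1$ and $\phi_2$ otherwise. Choose $a$ so that $\sigma_K=\sigma$, and let $b=\min\{c_0,\vartheta_0\sigma\sqrt N/\Lambda\}$. Then \eqref{eq:low} is the claim.

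For (ii), take $\phi_3$, $a=c_0$ and $p=2-1/(2\gamma)$. Then $\sigma_K$ has a positive limit and $\Lambda\asymp K^{2-p}\asymp\sqrt n$. For a small fixed $b$, the quantity $\vartheta$ is at most $\vartheta_0$ and is bounded away from zero. When $\gamma=1$ we have $p=3/2$, which gives stability of order $2$.

For (iii), take $\phi_2$, $p=3/2$ and $a=b=c_0$. Then $\vartheta\asymp1/\log n$. The lower bound is \eqref{eq:low}, and the upper bound is Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

Say that $X$ has \emph{scale} $b$ if $\E e^{\lambda X}\le e^{\lambda^2b^2/2}$ for all real $\lambda$. Then $\P(|X|>t)\le2e^{-t^2/(2b^2)}$. Squared scales add for independent variables. By H\"older's inequality, scales add under arbitrary dependence.

\paragraph{Part (i).}
By Hoeffding's representation of a U-statistic as an average of means of $\lfloor N/s\rfloor$ independent terms \cite[Section~5]{H63}, the variable $U_s-\mu_s$ has scale $\beta(s+1)^{-1}\lfloor N/s\rfloor^{-1/2}$. Since $\lfloor N/s\rfloor\ge n/(2s)$, this is at most $\beta\sqrt{2/(sn)}$. The terms of $T_K$ with $s<n/k$ thus have total scale at most $\beta\sqrt{8/k}$. Their sum exceeds $4\beta$ in absolute value with probability at most $2e^{-k}$. The other terms contribute at most
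\[
\sum_{n/k\le s<n}\frac{2\beta}{s+1}\le2\beta\log k .
\]

In $M_K$, the terms with $2\le s+1\le k$ contribute at most $2\beta\log k$. Given $B$, the other terms are independent and centered. By Hoeffding's lemma, their sum has squared scale at most $\beta^2\sum_{j>k}j^{-2}\le2\beta^2/k$. It exceeds $2\beta$ in absolute value with probability at most $2e^{-k}$. Adding the four contributions proves the tail bound.

Suppose the normal limit held with $b_n\ge b>0$ along a subsequence. Then $\P(b|G|>\beta(4\log k+6))\le4e^{-k}$ for all $k\ge1$, which is false for large $k$.

\paragraph{Part (ii).}
We have
\[
K\hat\nu_K-n\nu(z;n)=T_K+M_K-\sum_{s=K}^{n-1}\mu_s .
\]
The last sum is at most $\beta\log k$ in absolute value. Every $s<K$ satisfies $s<n/k$, so $\P(|T_K|>4\beta)\le2e^{-k}$. Since $m_s\ge k$, the variable $M_K$ has squared scale at most $\beta^2/k$, so $\P(|M_K|>2\beta)\le2e^{-k}$. Finally, $4e^{-k}=\alpha$.

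\paragraph{Part (iii).}
Let $\Z=\{0,1,z\}$ have three elements, and let $j(S)$ count the ones in $S$. Put $\chi(j)=\min\{j/2-1,1\}$ and
\[
V(S)=\frac12+\mathbf 1\{z\in S\}\,\frac{\beta\,\chi(j(S))}{|S|+1}\in[0,1].
\]
Let $s=|S|$. If $z\notin S$, then $|\Delta_xV(S)|\le\beta/(s+2)$. If $z\in S$, then $s\ge1$ and
\[
|\Delta_xV(S)|\le\frac\beta{2(s+2)}+\frac\beta{(s+1)(s+2)}\le\frac\beta{s+2}.
\]
So $V$ is deletion stable with constant $\beta$.

Let $\D_0$ be the point mass at $0$. Let $\D_1$ be Bernoulli with parameter $p=\log(1/\alpha)/(4n)\le1/4$. Denote the two values of $\nu(z;n)$ by $\nu_0$ and $\nu_1$. The all-zero sample has probability $1$ under $\D_0$, and probability $(1-p)^N\ge e^{-2pN}\ge\sqrt\alpha$ under $\D_1$. On this sample, a valid interval therefore contains both $\nu_0$ and $\nu_1$ with probability at least $1-\alpha-\sqrt\alpha\ge1/4$.

It remains to bound $\nu_1-\nu_0$. For $s\ge s_0=\lceil8/p\rceil$, Chebyshev's inequality gives $\P_{\D_1}(j(S_s)<4)\le4/(sp)$. Hence
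\begin{align*}
n(\nu_1-\nu_0)&=\beta\sum_{s=0}^{n-1}\frac{1+\E_{\D_1}\chi(j(S_s))}{s+2}
\ge2\beta\sum_{s_0\le s<n}\frac{1-4/(sp)}{s+2}\\
&\ge2\beta\Bigl(\log\frac{n+2}{s_0+2}-\frac12\Bigr)\ge2\beta\Bigl(\log\frac{np}{11}-\frac12\Bigr)\ge2\beta\bigl(\log\log(1/\alpha)-5\bigr).
\end{align*}
These inequalities also hold when $s_0\ge n$, since the logarithm is then nonpositive.\qed

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}

\paragraph{The inner loop.}
Stability gives $s\|h(S_{s-1}+Z_s)-h(S_{s-1}+Z)\|_2\le2\beta w_s$. Hence $\|D_{1j}\|_2\le2\beta W_K$. With $\Gamma=\E[D_{1j}\mid B]$, it follows that $\|\bar D_1-\Gamma\|_2\le2\beta W_K/\sqrt J$.

Let $T'(x)$ be the statistic $T_{K'}$ computed from the $N-1$ observations $x,Z_3,\dots,Z_N$. A uniform $s$-subset of these observations contains the first one with probability $s/(N-1)$. Subsets that omit it cancel in the difference $T'(Z_1)-T'(Z_2)$. Therefore
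\[
\Gamma=(N-1)\bigl(T'(Z_1)-T'(Z_2)\bigr)=g_{K'}(Z_1)-g_{K'}(Z_2)+(N-1)\bigl(R'(Z_1)-R'(Z_2)\bigr),
\]
where $R'$ is the remainder in Lemma~\ref{lem:lin} for $N-1$ observations. By symmetry, the last term has $L^2$ norm $\sqrt{2(N-1)\En(R')}$, which is at most $C\beta L_q(K)/\sqrt N$. By \eqref{eq:pyth}, we also have $\|g_K-g_{K'}\|_2\le\sqrt N\kappa_N\le2\beta/\sqrt N$. Writing $\Gamma_i=g_K(Z_{2i-1})-g_K(Z_{2i})$, we conclude that
\begin{equation}\label{eq:inner}
\|\bar D_i-\Gamma_i\|_2\le C\beta\Bigl(\frac{L_q(K)}{\sqrt N}+\frac{W_K}{\sqrt J}\Bigr).
\end{equation}

\paragraph{The outer loop.}
Put $\tilde\sigma^2=(2J)^{-1}\sum_i\Gamma_i^2$. By the triangle inequality in $\mathbb R^J$, the right side of \eqref{eq:inner} also bounds $\|\hat\sigma-\tilde\sigma\|_2$. The variables $\Gamma_i^2/2$ are i.i.d., have mean $\sigma_K^2$, and lie in $[0,2\|g_K\|_\infty^2]$. If $\sigma_K>0$, then
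\[
\|\tilde\sigma-\sigma_K\|_2\le\frac{\|\tilde\sigma^2-\sigma_K^2\|_2}{\sigma_K}\le\sqrt{\frac2J}\,\|g_K\|_\infty\le\frac{C\beta W_K}{\sqrt J}.
\]
If $\sigma_K=0$, then $\tilde\sigma=0$ almost surely.

\paragraph{The Monte Carlo variance.}
If $\tau=0$, then $\hat\tau=0$ almost surely, so assume $\tau>0$. We have $\E[\hat\tau^2\mid B]=\tau_B^2$, and hence $\E|\hat\tau^2-\tau^2|\le2\tau^2$. The sample variance of $m_s$ i.i.d.\ variables has variance at most $C/m_s$ times their fourth central moment. Conditional independence and \eqref{eq:fourth} thus give $\|\hat\tau^2-\tau_B^2\|_2\le C\eta\tau^2$. Combining this with \eqref{eq:tauB},
\[
\|\hat\tau-\tau\|_2^2\le\E|\hat\tau^2-\tau^2|\le C\tau^2\min\{\eta,1\}\le C\varepsilon v .
\]
The theorem now follows from $|\sqrt{\hat v}-\sqrt v|\le|\hat\sigma-\sigma_K|/\sqrt N+|\hat\tau-\tau|$.\qed

\section{Proofs of Theorems~\ref{thm:erm} and~\ref{thm:vm}}\label{app:case}

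Constants in this appendix may depend on the model. All bounds are uniform in the added points $x$ and $y$.

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
For $s\ge1$ and $w\in\mathbb R^3$ define
\[
F_w=\frac1s\sum_{i\le s}\ell_{Z_i}+w_1\ell_z+w_2\ell_x+w_3\ell_y,\qquad
\xi_s=\sum_{j=1}^3\bigl|\nabla^jF_0(\theta^*)-\E\nabla^j\ell_Z(\theta^*)\bigr| .
\]
The summands are bounded and finite-dimensional. So $\E\xi_s=O(s^{-1/2})$, and for fixed $\delta>0$ Hoeffding's inequality gives $\P(\xi_s>\delta)\le Ce^{-cs}$.

Let $2\lambda$ be the smallest eigenvalue of $H$. Choose a closed ball of radius $r$ around $\theta^*$, inside the ball of Assumption~\ref{as:erm}, on which every $\nabla^2\ell_x$ is within $\lambda/2$ of its value at $\theta^*$. Then choose $\delta$ so small that $\xi_s\le\delta$ and $|w|_\infty\le\delta$ imply
\[
\nabla^2F_w\succeq\lambda I\ \text{ on the ball},\qquad |\nabla F_w(\theta^*)|<\lambda r/2 .
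\]
Under these conditions $F_w$ is larger on the boundary of the ball than at its center. It therefore has a unique critical point $\theta(w)$ in the ball, this point is interior, and $|\theta(w)-\theta^*|\le C(\xi_s+|w|)$. For $w\ge0$, convexity makes $\theta(w)$ the unique global minimizer. By the implicit function theorem, $\Psi(w)=u(\theta(w))$ is $C^3$. Its derivatives up to order three are uniformly bounded, since they are polynomials in the inverse Hessian and in bounded derivatives of $\ell$ and $u$.

Let $s>1/\delta$ and $\xi_s\le\delta$. Adding any of $z,x,y$ to $S_s$ corresponds to setting the matching coordinates of $w$ to $1/s$. So a $j$-fold mixed difference of $V$ at $S_s$ is the integral of a mixed partial derivative of $\Psi$ over a cube of side $1/s$, and it is $O(s^{-j})$. On the event $\xi_s>\delta$, and for bounded $s$, all these differences are at most $8$ in absolute value. Since $h(S_s+x)=h(S_s)+\Delta_xh(S_s)$, this proves stability of order $3$.

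Now differentiate the identity $\nabla F_w(\theta(w))=0$ in $w_1$ and $w_2$. We get
\begin{gather*}
\nabla^2F_w\,\partial_1\theta=-\nabla\ell_z,\qquad \nabla^2F_w\,\partial_2\theta=-\nabla\ell_x,\\
\nabla^2F_w\,\partial_1\partial_2\theta=-\nabla^2\ell_x\,\partial_1\theta-\nabla^2\ell_z\,\partial_2\theta-\nabla^3F_w[\partial_1\theta,\partial_2\theta].
\end{gather*}
Thus $\partial_1\partial_2\Psi(w)$ is the expression \eqref{eq:psi}, evaluated at $\theta(w)$, with $H$ and $\E\nabla^3\ell_Z$ replaced by $\nabla^2F_w$ and $\nabla^3F_w$. Each factor changes by $O(\xi_s+|w|)$, so $\partial_1\partial_2\Psi(w)=\psi(x)+O(\xi_s+|w|)$. Integrating over $[0,1/s]^2$ and taking expectations gives
\[
\E\Delta_xh(S_s)=s^{-2}\psi(x)+O(s^{-5/2}).
\]
By \eqref{eq:h1}, $g_K(x)=(\psi(x)-\E\psi(Z))\log K+O(1)$. Hence $\sigma_K=\omega\log K+O(1)$. The remaining claims follow from Theorem~\ref{thm:main} with $q=3$.
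\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vm}]
On datasets of size at most $n$, a $j$-fold difference of $V$ is $O(n^{-j})$ for $j\le3$. For $s\le N$, Lemma~\ref{lem:stab} involves only such datasets. It gives
\[
s\|h_{1,s}\|_\infty\le C/n,\qquad sr_s\le C/n,\qquad \kappa_s\le Cn^{-3/2}.
\]
So \eqref{eq:general} applies with $A=O(1)$, and $\tau^2=O(n^{-2})$ for all budgets.

Put $Y_s=n^{-1}\sum_{i\le s}e(Z_i)$. By Jensen's inequality and the law of large numbers in Banach spaces,
\[
\max_{s\le n}\E\|Y_s-s\bar e/n\|\le\E\|Y_n-\bar e\|\to0 .
\]
Since $D^2\rho$ is Lipschitz on the convex hull, $n^2\,\E\Delta_xh(S_{s-1})=D^2\rho(s\bar e/n)[e(z),e(x)]+o(1)$ uniformly in $s$ and $x$. By \eqref{eq:h1} and a Riemann sum, $g_n\to\tilde\psi$ uniformly. This gives the limit of $\sigma_n^2$.

It remains to compare the centers. The function $F(y)=D\rho(y)[e(z)]$ has two bounded derivatives. In $\E F(Y_s)$, replace the summands $e(Z_i)/n$ by $\bar e/n$ one at a time. At each step the linear term of Taylor's formula has mean zero, and the remainder is $O(n^{-2})$. Hence
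\[
\mu_s=n^{-1}\E F(Y_s)+O(n^{-2})=n^{-1}F(s\bar e/n)+O(n^{-2}).
\]
Summing over $s$ gives $n\nu(z;n)=\varphi(z)+O(1/n)$. This shifts the standardized statistic by $O(n^{-1/2})$, so \eqref{eq:general} proves the claim for the exact value. For $\hat\nu_n$ we have $\tau^2/v=O(1/n)$. Thus $\varepsilon=O(n^{-1/3})$ and $Nv/\sigma_n^2=1+O(1/n)$, which proves the last claim.
\end{proof}

\end{document}
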